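\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{a4wide}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\LARGE The Price of Unknown Variances in High-Confidence Common Mean Estimation With and Without an Order Constraint
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Estimation of the common mean of $K$ samples of size $n$ with unknown variances is studied at a high confidence level $1-\alpha$. The price of not knowing the variances is the minimax factor by which the squared error bound exceeds that of the optimally weighted mean. It is shown to be governed by $\ell=\log(1/\alpha)/n$. For large normal samples the price is $1$ if $\ell\le 1/2$ and $e^{2\ell-1}/(2\ell)$ otherwise, and the Graybill--Deal estimator attains it. If the order of the variances is known, the threshold stays at $1/2$, but for large $\ell$ the price falls to $(1+o(1))\min\{K,2\ell/\log\ell\}$. For symmetric sub-Gaussian errors it is $(1+o(1))\min\{K,\ell/\log 2\}$. Both formulas hold uniformly in $K$ and $n$, even for one observation per sample. They require an estimator depending on $\alpha$. If one estimator has to serve all levels, the attainable error bounds turn out to be half-exponential: a regular function $q$ of $L=\log(1/\alpha)$ is attainable if and only if $q(q(L))\ge e^{(2-o(1))L/(n-1)}$.
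\end{abstract}

\textit{Keywords:} Adaptation, common mean, half-exponential function, heteroskedasticity, high-confidence asymptotics, ordered variances

\section{Introduction}

In this paper, we ask how much accuracy is lost at a high confidence level when the weights of a common mean estimator must be learned from the data, and how much of the loss is recovered by knowing only the order of the variances. Such knowledge is available whenever machines, laboratories or nodes of a network can be ranked by quality although their precisions are unknown.

The question is suggested by \citet{CS}. They introduce asymptotics for fixed-width intervals in which the confidence level tends to $1$, and they apply it to common mean estimators for two samples with ordered variances. Their theory rests on the central limit theorem, at whose scale estimated weights cost nothing and the order constraint gains nothing. Their coverage criterion asks that the error probability be $\alpha+o(1)$, and for $\alpha\to0$ this does not compare it with $\alpha$. We require the error probability to be at most $\alpha$. Then both the estimated weights and the order constraint have first order effects, which can be computed.

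Three problems are treated. First, we consider sample sizes proportional to $\log(1/\alpha)$, which is the regime of Chang and Steland. Here unknown variances are asymptotically free exactly when each sample has at least $2\log(1/\alpha)$ observations. For a fixed-width interval this means that the usual sample size formula gives the intended error exponent if and only if the half-width does not exceed the asymptotic standard deviation. Beyond the threshold the price grows exponentially in $\ell=\log(1/\alpha)/n$.

Second, we show that the order constraint makes this growth at most linear, and we find the sharp constant for normal data and for a nonparametric class. The price is bounded in the number of samples. So a ranking of the sources and one observation from each suffice to attain the known-variance error, up to a factor depending only on $\alpha$.

Third, we ask for one estimator which works at all confidence levels. With one observation per sample there is none. With two or more, we characterize the attainable error bounds. The borderline is a function whose second iterate is an exponential. It grows faster than every power of $\log(1/\alpha)$ and more slowly than every power of $1/\alpha$. We are not aware of another estimation problem in which such a rate has been found.

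Section~\ref{sec:HC} defines the price, reviews earlier work and solves the first problem. Ordered variances at a preassigned level are the subject of Section~\ref{sec:ord}. Section~\ref{sec:all} deals with estimators which do not depend on the level.

\section{Common mean estimation under high-confidence asymptotics}
\label{sec:HC}

Let $X_{i1},\dots,X_{in}$, $i=1,\dots,K$, be independent i.i.d.\ samples with common mean $\mu$. Denote the sample means by $\ol X_i$ and put $S_i^2=n^{-1}\sum_j(X_{ij}-\ol X_i)^2$. The following assumptions involve unknown positive numbers $\sigma_1,\dots,\sigma_K$.

\medskip\noindent
\textbf{Assumption (N):} $X_{ij}\sim N(\mu,\sigma_i^2)$.

\noindent
\textbf{Assumption (S):} The law of $X_{ij}-\mu$ is continuous and symmetric, and $Ee^{s(X_{ij}-\mu)}\le e^{s^2\sigma_i^2/2}$ for all $s\in\R$.

\noindent
\textbf{Assumption (O):} $\sigma_1\le\sigma_2\le\dots\le\sigma_K$.

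\medskip\noindent
We write $\cU$ for the model given by (N), $\cG$ for the model given by (N) and (O), and $\cS$ for the model given by (S) and (O). Throughout, $0<\alpha\le1/4$ and
\[
L=\log(1/\alpha),\qquad \ell=L/n,\qquad z=\Phi^{-1}(1-\alpha/2),\qquad \Lambda=n\sum_{i=1}^K\sigma_i^{-2}.
\]
The relation $a\asymp b$ means that $a/b$ lies between positive absolute constants. Recall that $z^2\asymp L$, and that $z^2/(2L)\to1$ as $\alpha\to0$.

Under (N) the mean with weights proportional to $\sigma_i^{-2}$ has the law $N(\mu,1/\Lambda)$, so its squared error exceeds $z^2/\Lambda$ with probability $\alpha$. We define the \emph{price of an estimator} $\wh\mu$ in a model $\mathcal P$ as the infimum of all $\rho$ with
\begin{equation}\label{price}
\sup_{\mathcal P}P\bigl(\Lambda(\wh\mu-\mu)^2>\rho z^2\bigr)\le\alpha .
\end{equation}
The \emph{price of the model}, $\rho_{\mathcal P}=\rho_{\mathcal P}(K,n,\alpha)$, is the infimum over all estimators, that is, Borel functions of the data which may depend on $K$, $n$ and $\alpha$. The weighted mean is minimax for known variances, and hence $1\le\rho_\cG\le\min\{\rho_\cU,\rho_\cS\}$.

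\subsection{A review of related results}

The estimator of \citet{GD},
\[
\wh\mu^{GD}=\sum_i S_i^{-2}\,\ol X_i\Big/\sum_iS_i^{-2},
\]
replaces the variances by their estimates. \citet{Nair80} studied its variance and bounds for its distribution, and the effect of wrong weights was bounded by \citet{Tukey}, whose inequality we use below. Under (O) it is dominated by the estimators of \citet{Nair82} and \citet{EP}, which change the weights when $S_1>S_2$. Further improvements and versions for $K$ samples are due to \citet{COS} and \citet{MvdM}, and \citet{SC} treat non-normal data. These are dominance results or limit theorems for fixed distributions. For regression, \citet{AOX} show that isotonic variance estimates give asymptotically efficient weighted least squares, again for a fixed underlying distribution.

A second line of work considers many sources with unordered variances. With one observation each, the known-variance error is out of reach by a power of $K$ \citep{CDKL}; see \citet{DLLZ}, \citet{CV} and \citet{HSS} for what can be achieved. For two normal observations per source, \citet[Theorem~1.3]{CV} attain it with probability $1-o(1)$, up to logarithmic factors in $K$ and after deleting the best source from $\Lambda$. Under (O), the results below need only one observation, keep the best source, lose no factor growing with $K$, and are sharp in the confidence level.

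Several of our tools are borrowed. Testing lower bounds for the large deviations of estimators appear in \citet{Sievers}. Intersecting confidence intervals to obtain an adaptive estimator goes back to \citet{Lepski} and is used by \citet{DLLO} and \citet{DLLZ}. \citet{DLLO} also showed that, under a variance assumption alone, sub-Gaussian estimators of a mean must depend on the level. The Cauchy--Schwarz step in Lemma~\ref{lem:dual} is that of the constrained risk inequality of \citet{BL}.

\subsection{The price for large normal samples}

\begin{theorem}\label{th:HC}
Let $n\to\infty$ and $\ell\to\ell_0\in(0,\infty)$, with $K\ge2$ and $\log K=o(n)$.
\begin{itemize}
\item[(i)] Both $\rho_\cU$ and the price of $\wh\mu^{GD}$ in $\cU$ converge to
\[
\begin{cases}1,&\ell_0\le1/2,\\ e^{2\ell_0-1}/(2\ell_0),&\ell_0>1/2.\end{cases}
\]
\item[(ii)] If $\ell_0\le1/2$, then $\rho_\cG\to1$. If $\ell_0>1/2$, then $\liminf\rho_\cG>1$.
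\end{itemize}
\end{theorem}

\begin{remark}\label{rem:FW}
Let $K=2$ and $\sigma_*^2=(\sigma_1^{-2}+\sigma_2^{-2})^{-1}$. For the interval $\wh\mu^{GD}\pm d$ the central limit theorem suggests $n=\lceil\sigma_*^2z^2/d^2\rceil$ observations per sample. Fix $d$ and $\sigma_*$, put $w=d^2/\sigma_*^2$ and let $\alpha\to0$. Then the largest error probability over the members of $\cU$ with this $\sigma_*$ is
\[
\alpha^{1+o(1)}\quad\text{if } w\le1,\qquad\qquad \alpha^{(1+\log w)/w+o(1)}\quad\text{if } w>1,
\]
and no other estimator has a better exponent.
\end{remark}

\subsection{Proofs}

The $\mathrm{Beta}(a,1/2)$ law is stochastically larger than the $\mathrm{Beta}(a,1)$ law, because their density ratio is increasing. So for $k\ge2$ a variable $B_k\sim\mathrm{Beta}((k-1)/2,1/2)$ satisfies
\begin{equation}\label{beta}
P(B_k\le b)\le b^{(k-1)/2},\qquad 0\le b\le1 .
\end{equation}
If $\ol Y$ and $s^2$ are the mean and the variance (with divisor $k$) of $k$ i.i.d.\ normal variables, then $s^2/(s^2+(\ol Y-\mu)^2)$ has the law of $B_k$. Hence
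\begin{equation}\label{student}
P(|\ol Y-\mu|>us)\le u^{-(k-1)},\qquad u>0 .
\end{equation}
We use the two-point method in the following form.

\begin{lemma}\label{lem:two}
Let $P_0,P_1$ belong to one of the three models with $k\le K$ samples. Let their means be $0$ and $t>0$, and let $\Lambda_0,\Lambda_1$ be their values of $\Lambda$. If $\int\min(dP_0,dP_1)>2\alpha$, then the price $\rho$ of that model with $K$ samples satisfies
\[
t\le z\sqrt\rho\,\bigl(\Lambda_0^{-1/2}+\Lambda_1^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
Append $K-k$ samples from $N(0,M^2)$ to $P_0$ and from $N(t,M^2)$ to $P_1$. As $M\to\infty$, the total variation distance between the appended parts tends to $0$. For large $M$ the integral therefore still exceeds $2\alpha$, the ordering is preserved, and $\Lambda_0,\Lambda_1$ have only increased. If the inequality failed, some estimator would lie in a set $A$ with $P_0$-probability at least $1-\alpha$ and outside $A$ with $P_1$-probability at least $1-\alpha$. The integral would then be at most $2\alpha$.
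\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:HC} and Remark~\ref{rem:FW}]
We begin with the upper bound. Put $p_i=n/(\sigma_i^2\Lambda)$ and $\xi_i=\sigma_i^2/S_i^2$. Given the sample variances, $\sqrt\Lambda(\wh\mu^{GD}-\mu)$ is centered normal with variance $V=\sum p_i\xi_i^2/(\sum p_i\xi_i)^2$. With $a=\min\xi_i$ and $b=\max\xi_i$,
\[
\sum p_i\xi_i^2\le(a+b)\sum p_i\xi_i-ab\le\frac{(a+b)^2}{4ab}\Bigl(\sum p_i\xi_i\Bigr)^2 .
\]
Thus $1/V\ge\min_{i<j}4\xi_i\xi_j/(\xi_i+\xi_j)^2$. The ratio $\xi_i/(\xi_i+\xi_j)$ is beta distributed with both parameters equal to $(n-1)/2$, so each term of the minimum has the law of $B_n$. Using the normal tail bound and (\ref{beta}), we get for $n\ge4$ and $w>0$
\begin{align}
P\bigl(\Lambda(\wh\mu^{GD}-\mu)^2>(n-3)w\bigr)&\le K^2Ee^{-(n-3)wB_n/2}\notag\\
&\le K^2n\int_0^1(be^{-wb})^{(n-3)/2}\,db\le K^2n\,e^{-(n-3)g(w)/2},\label{GDtail}
\end{align}
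where
\[
g(w)=\min_{0<b\le1}(wb-\log b)=\begin{cases}w,&w\le1,\\1+\log w,&w>1.\end{cases}
\]
If $g(w)>2\ell_0$, the bound (\ref{GDtail}) is eventually below $\alpha$. Since $z^2/n\to2\ell_0$, the upper limit of the price of $\wh\mu^{GD}$ is at most $g^{-1}(2\ell_0)/(2\ell_0)$, which is the value in (i). This settles both assertions for $\ell_0\le1/2$.

For the lower bounds take two normal samples. Under $P_0$ they have mean $0$ and variances $\sigma_i^2$, and under $P_1$ mean $t$ and variances $\tau_i^2$, all independent of $n$. The theorem of \citet{Chernoff} states that
\begin{equation}\label{chernoff}
-\frac1n\log\int\min(dP_0,dP_1)\to C=\max_{0\le s\le1}C_s,\qquad C_s=-\log\int f_0^sf_1^{1-s},
\end{equation}
where $f_0,f_1$ are the densities of $(X_{11},X_{21})$. The function $C_s$ is concave, and with $v_i=s\tau_i^2+(1-s)\sigma_i^2$,
\[
C_s=\sum_{i=1}^2\left\{\frac{s(1-s)t^2}{2v_i}+\frac12\log\frac{v_i}{\tau_i^{2s}\sigma_i^{2(1-s)}}\right\}.
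\]
Whenever $C<\ell_0$, Lemma~\ref{lem:two} applies for large $n$.

For (i) let $(\sigma_1^2,\sigma_2^2)=(\tau_2^2,\tau_1^2)=(1-\eta,1+\eta)$ with $0\le\eta<1$, and put $c=1/(1-\eta^2)$. Then $\Lambda_0=\Lambda_1=2cn$, and by symmetry $C=C_{1/2}=t^2/4+\frac12\log c$. If $\ell_0>1/2$, choose $c=e^{2\ell_0-1}$. Every $t^2<2$ gives $C<\ell_0$ and therefore $\rho_\cU z^2\ge cnt^2/2$ for large $n$. Hence $\liminf\rho_\cU\ge c/(2\ell_0)$.

The same pair proves Remark~\ref{rem:FW}. Both laws have $\sigma_*^2=1/(2c)$, which is no restriction after rescaling. Take $c=\max\{1,w\}$. As $t\downarrow2d$, we have $C\to(w/c+\log c)/2=g(w)/2$. By (\ref{chernoff}), the worst-case error probability of any estimator is at least $e^{-ng(w)/2-o(n)}$. This matches (\ref{GDtail}), and $n\sim2L/w$.

For (ii) let $\ell_0>1/2$, $\sigma_1^2=\sigma_2^2=2$, $\tau_1^2=2/(1+\eta)$ and $\tau_2^2=2/(1-\eta)$. Both laws satisfy (O), and $\Lambda_0=\Lambda_1=n$. With $u=s(1-s)\le1/4$,
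\begin{align*}
C_s&=\frac{ut^2}2\left(1-\frac{u\eta^2}{1-(1-s)^2\eta^2}\right)+\frac12\log\frac{1-(1-s)^2\eta^2}{(1-\eta^2)^{1-s}}\\
&\le\frac{ut^2}2(1-u\eta^2)+\frac{u\eta^2}2+O(\eta^4),
\end{align*}
uniformly in $s$. The explicit terms increase with $u$. For $t^2=8\ell_0$ and small $\eta>0$ we obtain
\[
C\le\ell_0-(2\ell_0-1)\eta^2/8+O(\eta^4)<\ell_0 .
\]
By continuity $C<\ell_0$ for some $t^2>8\ell_0$, and Lemma~\ref{lem:two} gives $\liminf\rho_\cG\ge t^2/(8\ell_0)>1$.
\end{proof}

\section{Ordered variances and a preassigned confidence level}
\label{sec:ord}

From now on $K$ and $n$ are arbitrary and (O) holds. The classical order-restricted estimators do not exploit the constraint at high confidence. To see this, fix $K=2$ and $n\ge2$. The event $S_1^2\le S_2^2\le2S_1^2$ has probability of order $(\sigma_1/\sigma_2)^{n-1}$ under (N) and is independent of the sample means. On it the estimators of Graybill and Deal, of Nair, and of Elfessi and Pal all give $\ol X_2$ a weight of at least $1/3$. Their price in $\cG$ is therefore at least of order $\alpha^{-2/(n-1)}$.

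The trivial estimator $\ol X_1$ has price $K$ in $\cG$. The procedure below starts from it and moves only as far as the remaining data demand at the given level.

\subsection{Procedure}

\noindent
\textbf{Preparations:} List the observations sample by sample as $Y_1,\dots,Y_N$, where $N=nK$. Denote their scales by $\tau_1\le\dots\le\tau_N$, so that each $\sigma_i$ occurs $n$ times, and put $\Lambda_{>k}=\sum_{j>k}\tau_j^{-2}$.

\noindent
\textbf{Step I:} Let $x\ge1$ be an integer. If $32x\ge N$, put $J_x=\R$. Otherwise cut the list into consecutive blocks of sizes $n_b=32xb$, $b=1,2,\dots$, and discard an incomplete last block. Let $\ol Y_b$ and $s_b^2$ be the mean and the variance (with divisor $n_b$) of block $b$, and set
\[
W=\sum_b\frac{n_b}{s_b^2},\qquad \widetilde\mu=\frac1W\sum_b\frac{n_b\ol Y_b}{s_b^2},\qquad J_x=\Bigl[\widetilde\mu-4\sqrt{x/W},\ \widetilde\mu+4\sqrt{x/W}\Bigr].
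\]

\noindent
\textbf{Step II:} Put $I_x=\R$ if $32x\ge N$. Going downwards, put $I_x=I_{x+1}\cap J_x$ if this set is nonempty, and $I_x=I_{x+1}$ otherwise. This gives nonempty closed intervals $I_1\subset I_2\subset\cdots$.

\noindent
\textbf{Step III:} Let $T_x$ be the point of $I_x$ nearest to $\ol X_1$.

\medskip
For bounded $\ell$ we use $T_x$ with $x=\lceil L\rceil+2$. For large $\ell$ the sharp constant needs one more interval. Define
\begin{equation}\label{kappa}
\kappa=\tfrac12\log\ell\quad\text{in }\cG,\qquad\qquad\kappa=\log2\quad\text{in }\cS .
\end{equation}
Fix $0<\eps<1/4$ and put $k=\lceil(1+\eps)L/\kappa\rceil$. If $k>N$, let $J=\R$. Otherwise $J$ is computed from $Y_1,\dots,Y_k$. In $\cG$ it is Student's interval of level $1-\alpha/4$. In $\cS$ it is the interval $[Y_{(h)},Y_{(k+1-h)}]$ between order statistics, where $h=\lceil\delta k\rceil$ and $\delta\in(0,1/4)$ is so small that
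\begin{equation}\label{delta}
(1+\eps)\bigl(\log2+\delta\log\delta+(1-\delta)\log(1-\delta)\bigr)>\log2 .
\end{equation}

\noindent
\textbf{Solution:} Let $\wh\mu_\eps$ be the point of $I_x\cap J$ nearest to $\ol X_1$, with $x=\lceil L\rceil+2$. If the intersection is empty, put $\wh\mu_\eps=\ol X_1$.

\subsection{The price under the order constraint}

\begin{theorem}\label{th:ord}
\begin{itemize}
\item[(i)] As $\ell\to\infty$, uniformly in $K\ge1$ and $n\ge1$,
\[
\rho_\cG=(1+o(1))\min\Bigl\{K,\frac{2\ell}{\log\ell}\Bigr\},\qquad
\rho_\cS=(1+o(1))\min\Bigl\{K,\frac{\ell}{\log2}\Bigr\}.
\]
\item[(ii)] For all $K\ge1$, $n\ge1$ and $0<\alpha\le1/4$,
\[
\rho_\cG\asymp\min\Bigl\{K,1+\frac{\ell}{\log(2+\ell)}\Bigr\},\qquad \rho_\cS\asymp\min\{K,1+\ell\}.
\]
\end{itemize}
\end{theorem}

For one observation from each of many ranked sources, the nonparametric price is thus asymptotically $\log_2(1/\alpha)$. The formulas can be read as follows. With probability about $\alpha$ the best sample mean is off by $\sqrt{2\ell}\,\sigma_1$. Each further observation of the same quality contributes about $\kappa$ to the log-likelihood ratio against that value. So $\ell/\kappa$ samples are needed to overrule it, and until then their precision cannot be used.

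\begin{remark}
The lower bound in $\cS$ uses only laws for which $\sigma_i^2$ is the variance. The numerical constants in the procedure were chosen for short proofs and are not tuned for practical use. For fixed $\ell_0>1/2$ the exact limit of $\rho_\cG$ in Theorem~\ref{th:HC} is not determined here.
\end{remark}

\subsection{Proofs}

Let $Z$ be standard normal and independent of the data. Assumption (S) gives
\[
Ee^{(Y_j-\mu)^2/(4\tau_j^2)}=Ee^{Z(Y_j-\mu)/(\sqrt2\tau_j)}\le Ee^{Z^2/4}=\sqrt2 .
\]
For a sum over $k$ observations with scales at most $\tau$, Markov's inequality therefore yields
\begin{equation}\label{chi}
P\Bigl(\sum(Y_j-\mu)^2>4a\tau^2\Bigr)\le2^{k/2}e^{-a},\qquad a>0 .
\end{equation}

\begin{lemma}\label{lem:nested}
Assume (S) and (O). For each integer $x\ge1$ there is an event $F_x$ with $P(F_x)\ge1-3e^{-x}$ on which the following statements hold for all integers $y\ge x$.
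\begin{itemize}
\item[(a)] $n(\ol X_1-\mu)^2\le2x\sigma_1^2$.
\item[(b)] $\mu\in I_y$, and $\Lambda_{>32y}(\theta-\mu)^2\le256y$ for all $\theta\in I_y$.
\item[(c)] If $\Lambda\sigma_1^2\ge64y$, then $\Lambda(\theta-\mu)^2\le512y$ for all $\theta\in I_y$.
\item[(d)] $T_y$ lies between $\mu$ and $\ol X_1$, and $\Lambda(T_y-\mu)^2\le\max\{512y,128xy/n\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\mu=0$. Consider Step~I for an $x$ with $32x<N$. Put $r_b^2=s_b^2+\ol Y_b^2$, the mean square of block $b$, and
\[
u_b=\ol Y_b/r_b,\qquad v_b=\frac{u_b}{1-u_b^2}\,\mathbf 1(|u_b|\le1/2),\qquad H=\sum_b\frac{n_b}{r_b^2}\le W .
\]
Condition on $|Y_1|,\dots,|Y_N|$. This fixes the $r_b$, and the signs of the $Y_j$ are independent and uniform. Hence the $u_b$ are independent and symmetric, with $Ee^{su_b}\le e^{s^2/(2n_b)}$. In particular,
\[
P(|u_b|>1/2)\le2e^{-n_b/8}=2e^{-4xb}.
\]
The variable $v_b$ is symmetric and $|v_b|\le\frac43|u_b|$, so $Ee^{sv_b}=E\cosh(sv_b)\le e^{8s^2/(9n_b)}$. The Chernoff bound gives
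\[
P\Bigl(\Bigl|\sum_bn_bv_b/r_b\Bigr|>4\sqrt{xH}\Bigr)\le2e^{-9x/2}.
\]
If all $|u_b|\le1/2$, this sum equals $W\widetilde\mu$. Outside the exceptional events just listed we thus have $|\widetilde\mu|\le4\sqrt{xH}/W\le4\sqrt{x/W}$, that is, $\mu\in J_x$.

Now remove the conditioning, and let $\tau_{(b)}$ be the largest scale in block $b$. By (\ref{chi}),
\[
P(r_b^2>2\tau_{(b)}^2)\le(2/e)^{n_b/2}\le e^{-4xb}.
\]
Block $b+1$, complete or not, has at most $2n_b$ members, all with scale at least $\tau_{(b)}$. So if $r_b^2\le2\tau_{(b)}^2$ for all $b$, then
\[
W\ge H\ge\frac12\sum_b\frac{n_b}{\tau_{(b)}^2}\ge\frac14\Lambda_{>32x},
\]
and the squared length $64x/W$ of $J_x$ is at most $256x/\Lambda_{>32x}$.

The exceptional events for one $x$ have total probability at most $2e^{-9x/2}+3\sum_be^{-4xb}\le6e^{-4x}$, and $\sum_{y\ge x}6e^{-4y}\le e^{-x}$. If none of them occurs for any $y\ge x$, then $I_y=\bigcap_{y'\ge y}J_{y'}$ for these $y$, and (b) holds. Statement (a) fails with probability at most $2e^{-x}$. Let $F_x$ be the event that (a) and (b) hold.

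Since $\Lambda_{>32y}\ge\Lambda-32y/\sigma_1^2$, (b) implies (c). The first part of (d) follows from $\mu\in I_y$. The second follows from (c) if $\Lambda\sigma_1^2\ge64y$, and from (a) otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ord}]
With the notation (\ref{kappa}), assertion (i) states that the price $\rho$ of either model is $(1+o(1))\min\{K,\ell/\kappa\}$. Fix $0<\eps<1/4$. All remainder terms below refer to $\ell\to\infty$. They are uniform in $K$ and $n$, because $L\ge\ell$.

\emph{Upper bound.} The estimator $\ol X_1$ satisfies $\Lambda(\ol X_1-\mu)^2\le2K\log(2/\alpha)$ with probability at least $1-\alpha$. Hence $\rho\le(1+o(1))K$.

Consider $\wh\mu_\eps$. We have $k\to\infty$, and $k\le2L$ for large $\ell$. Suppose that $k\le N$. We claim that, with probability at least $1-\alpha/2$,
\begin{equation}\label{Jclaim}
\mu\in J\qquad\text{and}\qquad\sup_{\theta\in J}(\theta-\mu)^2\le\omega\tau_k^2,\qquad\text{where }\omega=o(\ell/\kappa).
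\end{equation}
Put $r^2=k^{-1}\sum_{j\le k}(Y_j-\mu)^2$. By (\ref{chi}) with $a=2L$, we have $r^2\le8L\tau_k^2/k\le8\kappa\tau_k^2$ outside an event of probability at most $2^Le^{-2L}=o(\alpha)$.

In $\cS$, the interval $J$ misses $\mu$ only if at most $\delta k$ of the $k$ observations lie on one side of $\mu$. By the binomial Chernoff bound and (\ref{delta}), this has probability $o(\alpha)$. If $\mu\in J$, then for each endpoint at least $h$ observations are at least as far from $\mu$ as that endpoint. Thus $\sup_J(\theta-\mu)^2\le r^2/\delta$, and (\ref{Jclaim}) holds with $\omega=8\kappa/\delta$.

In $\cG$ we use the theorem of \citet{BS}, see also \citet[Theorem~1]{IM}. It states that, for $k\ge2$ independent normal variables with a common mean and arbitrary variances, Student's two-sided interval of nominal level $1-\beta$ has coverage at least $1-\beta$ whenever $\beta\le2\Phi(-\sqrt3)=0.083\ldots$. So $P(\mu\notin J)\le\alpha/4$. By (\ref{student}), the half-length of $J$ is at most $us\le ur$, where $s^2$ is the empirical variance of $Y_1,\dots,Y_k$ and $u=(4/\alpha)^{1/(k-1)}$. Moreover,
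\[
\log u^2=\frac{2(L+\log4)}{k-1}\le\frac{1+o(1)}{1+\eps}\log\ell .
\]
Hence (\ref{Jclaim}) holds with $\omega=32\kappa u^2$.

For $x=\lceil L\rceil+2$ we have $3e^{-x}\le\alpha/2$. With probability at least $1-\alpha$, both $F_x$ and (\ref{Jclaim}) hold. Then $\mu\in I_x\cap J$, and $\Delta=\wh\mu_\eps-\mu$ satisfies
\[
\Delta^2\le2x\sigma_1^2/n,\qquad\Delta^2\le\omega\tau_k^2,\qquad\Lambda_{>32x}\Delta^2\le256x .
\]
Apply these three bounds to the terms of $\Lambda=\sum_j\tau_j^{-2}$ with $j\le k$, with $k<j\le32x$ and with $j>32x$, respectively. This yields
\[
\Lambda\Delta^2\le\frac{2xk}n+32x\omega+256x\le(1+\eps+o(1))\,\frac\ell\kappa\,z^2 .
\]
If $k>N$, only the first group of terms is present, and the same bound holds on $F_x$. Since $\eps$ is arbitrary, the upper bound in (i) follows.

\emph{Lower bound.} Put $m=\min\{K,\lfloor(1-\eps)\ell/\kappa\rfloor\}$ and $t=\sqrt{2(1-\eps)\ell}$. Consider three laws for $m$ samples:
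\[
\begin{array}{c|cc}
&\text{sample }1&\text{samples }2,\dots,m\\\hline
P_0&N(0,1)&N(0,1)\\
P_1&N(t,\ell^{-2})&G\\
Q&N(t,\ell^{-2})&N(0,1)
\end{array}
\]
Here $G=N(t,1+t^2)$ in $\cG$, and $G=\frac12N(0,1)+\frac12N(2t,1)$ in $\cS$. The mixture is symmetric about $t$, and its centered moment generating function is $\cosh(st)e^{s^2/2}\le e^{s^2(1+t^2)/2}$. So $P_0$ and $P_1$ belong to the model, with $\Lambda_0=nm$ and $\Lambda_1\ge n\ell^2$.

Under $Q$ write $X_{1j}=t+Z_j/\ell$. Then
\[
\log\frac{dQ}{dP_0}\le\frac{nt^2}2+n\log\ell+\frac t\ell\sum_{j=1}^nZ_j=(1-\eps)L+o_Q(L).
\]
In $\cS$ we have $\log(dQ/dP_1)\le nm\log2\le(1-\eps)L$ everywhere. In $\cG$ this log-likelihood ratio is, under $Q$, a sum of $n(m-1)$ independent copies of
\[
\frac12\log(1+t^2)-\frac{Z^2}2+\frac{(Z-t)^2}{2(1+t^2)} .
\]
These have mean $\frac12\log(1+t^2)\le\kappa+1$ and bounded variance. Since $nm\le(1-\eps)L/\kappa=o(L)$, the sum is at most $(1-\eps)L+o_Q(L)$.

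For large $\ell$, both log-likelihood ratios are therefore at most $(1-\eps/2)L$ with $Q$-probability at least $1/2$, and
\[
\int\min(dP_0,dP_1)=E_Q\min\Bigl\{\frac{dP_0}{dQ},\frac{dP_1}{dQ}\Bigr\}\ge\tfrac12\alpha^{1-\eps/2}>2\alpha .
\]
Lemma~\ref{lem:two} gives
\[
\rho\ge\frac{nmt^2}{z^2(1+\sqrt m/\ell)^2}\ge\bigl((1-\eps)^2-o(1)\bigr)\min\{K,\ell/\kappa\},
\]
which completes the proof of (i).

Assertion (ii) follows from (i) when $\ell$ exceeds a suitable absolute constant. For smaller $\ell$, Lemma~\ref{lem:nested}(d) with $y=x=\lceil L\rceil+2$ shows that $T_x$ has bounded price, and $\rho\ge1$ always holds.
\end{proof}

\section{One estimator for all confidence levels}
\label{sec:all}

The estimators of Section~\ref{sec:ord} change with $\alpha$. In practice one reports a single estimate and would like it to be accurate at every level. Fix $n$, and let $\wh\mu=(\wh\mu_K)_{K\ge1}$ be a sequence of estimators. Its worst-case tail is the nonincreasing function
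\[
\Psi(v)=\sup_{K\ge1}\,\sup_{\cG}P\bigl(\Lambda(\wh\mu_K-\mu)^2>v\bigr),\qquad v>0 .
\]
We call a nondecreasing function $q:[1,\infty)\to[1,\infty)$ \emph{attainable} if some $\wh\mu$ satisfies
\[
\Psi(q(L))\le e^{-(1-o(1))L},\qquad L\to\infty .
\]
With known variances one could take $q(L)=2L$. By Theorem~\ref{th:ord}, an estimator depending on $L$ achieves $q(L)\sim4L^2/(n\log L)$. We shall see that a single estimator cannot achieve any polynomial.

\subsection{Procedure and attainable error bounds}

For $n\ge2$ the data can select the level. The further the estimate moves from $\ol X_1$, measured in units of $S_1$, the stronger the evidence we ask for. With $T_x$ from Step~III, define
\begin{equation}\label{free}
\wh x=\min\bigl\{x\in\{1,2,\dots\}:(T_x-\ol X_1)^2\le q(x)S_1^2\bigr\},\qquad\wh\mu^{(q)}=T_{\wh x}.
\end{equation}
The minimum exists, because $T_x=\ol X_1$ for $32x\ge N$. The following regularity condition allows polynomial factors to be absorbed into the argument of $q$.

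\medskip\noindent
\textbf{Assumption (R):} For every $\eps>0$, $\;q((1+\eps)L)/(L^2q(L))\to\infty$ as $L\to\infty$.

\begin{theorem}\label{th:all}
\begin{itemize}
\item[(i)] Let $n=1$ and fix $K$. If $\sup_\cG P(\Lambda(\wh\mu_K-\mu)^2>v)\to0$ as $v\to\infty$, then $\wh\mu_K=X_{11}$ almost everywhere. Consequently, no function $q$ is attainable.
\item[(ii)] Let $n\ge2$ and let $q$ satisfy (R). Then $q$ is attainable if and only if
\begin{equation}\label{half}
\liminf_{L\to\infty}\frac{\log q(q(L))}{L}\ge\frac2{n-1}.
\end{equation}
In that case it is attained by $\wh\mu^{(q)}$.
\end{itemize}
\end{theorem}

For $p>2$ the function $\exp((\log L)^p)$ satisfies (R) and violates (\ref{half}). So neither it nor any smaller function is attainable, however large the fixed sample size $n$ is. On the other hand, $\exp(L^\eps)$ is attainable for every $\eps>0$. The borderline consists of functional square roots of an exponential, which were studied by \citet{Kneser}.

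\begin{remark}\label{rem:half}
For each $n\ge2$ there is a function $q$ which satisfies (R) and $q(q(L))=e^{2L/(n-1)}$ for all large $L$. By Theorem~\ref{th:all} it is attainable.
\end{remark}

The same arguments settle the corresponding question for the mean squared error.

\begin{theorem}\label{th:mse}
For $n=1$ we have $\inf_{\wh\mu}\sup_\cG\Lambda E(\wh\mu-\mu)^2=K$. For $n\ge2$ and every $K$, the estimator (\ref{free}) with $q(x)=e^{x/2}$ is unbiased and has variance at most $C/\Lambda$ in $\cG$, where $C$ is an absolute constant.
\end{theorem}

\subsection{Proofs}

A very small value of $S_1$ has two explanations. It may be an accident, which is only polynomially unlikely. Or the first sample really is very precise, and then any disagreement with the others is their fault, which is exponentially unlikely. An estimator must guard against both, and this ties two distant values of $\Psi$ together.

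\begin{lemma}\label{lem:dual}
Let $n\ge2$ and $c_n=e^{-23n}$. For every $\wh\mu$, every $v>0$ and $0<\beta\le c_n$,
\[
\Psi(v)\le\beta\qquad\text{implies}\qquad\Psi\bigl((c_n/\beta)^{2/(n-1)}\bigr)\ge\tfrac14e^{-9nv}.
\]
\end{lemma}

\begin{proof}
Put $K=\lceil v\rceil$, $\delta=(\beta/c_n)^{1/(n-1)}\le1$ and $D=\{\wh\mu_K>1\}$. Under $P_0$ let all observations be $N(0,1)$. For $t\in[2,3]$ let the first sample be $N(t,\delta^2)$ under both $P_t$ and $Q_t$, and let the other samples be $N(t,1)$ under $P_t$ and $N(0,1)$ under $Q_t$. The laws $P_0$ and $P_t$ belong to $\cG$, with $\Lambda\ge v$ and $\Lambda>\delta^{-2}$, respectively. Hence
\[
P_0(D)\le\Psi(v)\le\beta,\qquad P_t(D^c)\le\Psi(\delta^{-2}).
\]
Let $Q=\int_2^3Q_t\,dt$. Under $Q$, the density of the first sample at a point with coordinate mean $\ol x$ is at most
\[
(2\pi\delta^2)^{-n/2}\int_\R e^{-n(\ol x-t)^2/(2\delta^2)}\,dt\le\delta^{-(n-1)} .
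\]
Since $E_Q\sum_jX_{1j}^2\le10n$, the ball $\{\sum_jX_{1j}^2\le40n\}$ has $Q$-probability at least $3/4$. On this ball the $P_0$-density of the first sample is at least $(2\pi)^{-n/2}e^{-20n}\ge4c_n$. The other samples are independent of the first and have the same law under $Q$ and $P_0$. Therefore
\[
Q(D)\le\frac14+\frac{\delta^{-(n-1)}}{4c_n}P_0(D)\le\frac12 .
\]
So $Q_t(D^c)\ge1/2$ for some $t\in[2,3]$. By the Cauchy--Schwarz inequality,
\[
\frac14\le P_t(D^c)\,E_{P_t}\Bigl(\frac{dQ_t}{dP_t}\Bigr)^2=P_t(D^c)\,e^{n(K-1)t^2}\le\Psi(\delta^{-2})\,e^{9nv}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:free}
Let $n\ge2$, let $q\ge1$ be nondecreasing, and let $y\ge x\ge1$ be integers with $q(y)\ge e^{2x/(n-1)}$. Then the worst-case tail of $\wh\mu^{(q)}$ satisfies
\[
\Psi\bigl(1024\max\{x^2q(x),xy\}\bigr)\le5e^{-x}.
\]
\end{lemma}

\begin{proof}
By (\ref{chi}) with $a=3nx/2$ and by (\ref{student}), each of the inequalities
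\[
S_1^2\le6x\sigma_1^2,\qquad(\ol X_1-\mu)^2\le e^{2x/(n-1)}S_1^2
\]
fails with probability at most $e^{-x}$. Suppose that both hold and that the event $F_x$ of Lemma~\ref{lem:nested} occurs. Since $T_y$ lies between $\mu$ and $\ol X_1$, we have $(T_y-\ol X_1)^2\le q(y)S_1^2$, and hence $\wh x\le y$. Put $\Delta=\wh\mu^{(q)}-\mu$ and distinguish three cases.

If $\wh x\ge x$, Lemma~\ref{lem:nested}(d) gives $\Lambda\Delta^2\le512x\wh x\le512xy$.

If $\wh x<x$ and $\Lambda\sigma_1^2\ge64x$, then $\wh\mu^{(q)}\in I_{\wh x}\subset I_x$, and Lemma~\ref{lem:nested}(c) gives $\Lambda\Delta^2\le512x$.

If $\wh x<x$ and $\Lambda\sigma_1^2<64x$, then (\ref{free}) and Lemma~\ref{lem:nested}(a) give
\[
\Delta^2\le2q(x)S_1^2+2(\ol X_1-\mu)^2\le16xq(x)\sigma_1^2,
\]
so that $\Lambda\Delta^2\le1024x^2q(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
(i) Fix $\eta>0$ and let $A=\{|\wh\mu_K-X_{11}|>\eta\}\subset\R^K$. Take $\sigma_1=\delta\le1$ and $\sigma_i=1$ for $i\ge2$. As $\delta\to0$ we have $\Lambda\to\infty$, so both $\wh\mu_K-\mu$ and $X_{11}-\mu$ tend to $0$ in probability, uniformly in $\mu$. Hence $P(A)\to0$ also when $\mu$ is drawn from $N(0,1)$.

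The data are then distributed as $(Z_0+\delta Z_1,Z_0+Z_2,\dots,Z_0+Z_K)$ with independent standard normal $Z_i$. This law converges in total variation to a nondegenerate normal law on $\R^K$. So $A$ is a Lebesgue null set for every $\eta$, which is the first claim. If some $q$ were attainable, then $\Psi(v)\to0$ and thus $\wh\mu_K=X_{11}$ for all $K$. But for this estimator equal variances and $K\to\infty$ give $\Psi\equiv1$.

(ii) Suppose that $q$ is attainable, and fix $0<\eps<1/2$. For large $L$, Lemma~\ref{lem:dual} applies with $v=q(L)$ and $\beta=e^{-(1-\eps)L}$. It shows that
\[
\Psi(w)\ge\tfrac14e^{-9nq(L)},\qquad w=\bigl(c_ne^{(1-\eps)L}\bigr)^{2/(n-1)} .
\]
Put $L'=q((1+\eps)L)$. By (R), $L'/q(L)\to\infty$. Using attainability again, now at $L'$, we get for large $L$
\[
\Psi(q(L'))\le e^{-L'/2}<\tfrac14e^{-9nq(L)}\le\Psi(w).
\]
Since $\Psi$ is nonincreasing, $q(q((1+\eps)L))>w$. The lower limit in (\ref{half}) is therefore at least $\frac{1-\eps}{1+\eps}\cdot\frac2{n-1}$, and we let $\eps\to0$.

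Conversely, assume (\ref{half}) and fix $\eps>0$. For large integers $x$, the number $y=\lceil q((1+\eps)x)\rceil$ satisfies $y\ge x$ by (R), and $q(y)\ge e^{2x/(n-1)}$ by (\ref{half}). Again by (R),
\[
1024\max\{x^2q(x),xy\}\le2048x^2q((1+\eps)x)\le q((1+\eps)^2x).
\]
With $x=\lfloor L/(1+\eps)^2\rfloor$, Lemma~\ref{lem:free} gives $\Psi(q(L))\le5e^{-x}$ for large $L$. The estimator $\wh\mu^{(q)}$ does not depend on $\eps$, so it attains $q$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:half}]
Write $c=2/(n-1)$ and $f(u)=e^{cu}$. Choose $L_0\ge1$ with $cL_0\ge2$ and $f(L_0)\ge9L_0$, and put $L_1=3L_0$ and $L_{j+2}=f(L_j)$. Let $q$ map $[L_0,L_1]$ affinely and increasingly onto $[L_1,L_2]$. Extend it successively to $[L_j,L_{j+1}]$ by $q=f\circ q^{-1}$, and put $q=L_1$ on $[1,L_0]$. On $[L_0,\infty)$ this function is continuous, increasing and piecewise smooth, with $q\circ q=f$ and hence $q\circ f=f\circ q$.

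We have $q(u)\ge3u$ for all $u\ge L_0$. On $[L_0,L_1]$ this follows from the endpoints. On $[L_1,L_2]$ it is equivalent to $f\ge3q$ on $[L_0,L_1]$, which holds at $L_0$ and persists because $f'\ge2L_2/L_0\ge3q'$ there. It then extends by induction, since $q(f(u))=f(q(u))\ge f(u)^3$.

Differentiating $q\circ f=f\circ q$ gives $q'(f(u))\ge q'(u)f(u)^2$. So $q'$ is bounded below by its infimum $c'>0$ over $[L_0,L_2]$, and consequently $q'(v)\ge c'v^2$ for $v\ge L_2$. For large $L=f(u)$ and $h=c^{-1}\log(1+\eps)$ we obtain
\[
\log\frac{q((1+\eps)L)}{q(L)}=c\bigl(q(u+h)-q(u)\bigr)\ge cc'hu^2 .
\]
As $\log L=cu$, this implies (R).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mse}]
Let $n=1$. By Markov's inequality and Theorem~\ref{th:all}(i), an estimator for which the supremum is finite equals $X_{11}$ almost everywhere. For this estimator the supremum is $\sup\Lambda\sigma_1^2=K$.

Let $n\ge2$ and $q(x)=e^{x/2}$. Lemma~\ref{lem:free} applies with $y=4x$ and gives $\Psi(v_x)\le5e^{-x}$ for $v_x=4096x^2e^{x/2}$. Hence
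\[
\Lambda E(\wh\mu^{(q)}-\mu)^2\le v_1+5\sum_{x\ge1}v_{x+1}e^{-x}<\infty .
\]
The estimator is equivariant under translations and reflections of the data. Its law is therefore symmetric about $\mu$, and it is unbiased.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Arai et al.(2024)]{AOX} Arai, Y., Otsu, T. and Xu, M. (2024). GLS under monotone heteroskedasticity. \emph{J. Econometrics} 246.
\bibitem[Bakirov and Sz\'ekely(2006)]{BS} Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. \emph{J. Math. Sci.} 139, 6497--6505.
\bibitem[Brown and Low(1996)]{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\bibitem[Chang et al.(2012)]{COS} Chang, Y.-T., Oono, Y. and Shinozaki, N. (2012). Improved estimators for the common mean and ordered means of two normal distributions with ordered variances. \emph{J. Statist. Plann. Inference} 142, 2619--2628.
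\bibitem[Chang and Steland(2019)]{CS} Chang, Y.-T. and Steland, A. (2019). High-confident nonparametric fixed-width uncertainty intervals and applications to projected high-dimensional data and common mean estimation. arXiv:1910.02829.
\bibitem[Chernoff(1952)]{Chernoff} Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.
\bibitem[Chierichetti et al.(2014)]{CDKL} Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{Proc. SODA 2014}.
\bibitem[Compton and Valiant(2024)]{CV} Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proc. STOC 2024}; arXiv:2312.02417.
\bibitem[Devroye et al.(2023)]{DLLZ} Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 59; arXiv:2010.11537.
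\bibitem[Devroye et al.(2016)]{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem[Elfessi and Pal(1992)]{EP} Elfessi, A. and Pal, N. (1992). A note on the common mean of two normal populations with order restricted variances. \emph{Comm. Statist. Theory Methods} 21, 3177--3184.
\bibitem[Graybill and Deal(1959)]{GD} Graybill, F. A. and Deal, R. B. (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.
\bibitem[Han et al.(2026)]{HSS} Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\bibitem[Ibragimov and M\"uller(2010)]{IM} Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\bibitem[Kneser(1950)]{Kneser} Kneser, H. (1950). Reelle analytische L\"osungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. \emph{J. Reine Angew. Math.} 187, 56--67.
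\bibitem[Lepski(1990)]{Lepski} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem[Misra and van der Meulen(1997)]{MvdM} Misra, N. and van der Meulen, E. C. (1997). On estimation of the common mean of $k$ ($\ge2$) normal populations with order restricted variances. \emph{Statist. Probab. Lett.} 36, 261--267.
\bibitem[Nair(1980)]{Nair80} Nair, K. A. (1980). Variance and distribution of the Graybill--Deal estimator of the common mean of two normal populations. \emph{Ann. Statist.} 8, 212--216.
\bibitem[Nair(1982)]{Nair82} Nair, K. A. (1982). An estimator of the common mean of two normal populations. \emph{J. Statist. Plann. Inference} 6, 119--122.
\bibitem[Sievers(1978)]{Sievers} Sievers, G. L. (1978). Estimates of location: a large deviation comparison. \emph{Ann. Statist.} 6, 610--618.
\bibitem[Steland and Chang(2017)]{SC} Steland, A. and Chang, Y.-T. (2017). Jackknife variance estimation for common mean estimators under ordered variances and general two-sample statistics. arXiv:1710.01898.
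\bibitem[Tukey(1948)]{Tukey} Tukey, J. W. (1948). Approximate weights. \emph{Ann. Math. Statist.} 19, 91--92.
\end{thebibliography}

\end{document}
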